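\documentclass{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{lemma}[equation]{Lemma}
\newtheorem{definition}[equation]{Definition}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Drp}{\tilde D_{r,p}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fs}{\mathfrak s}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ad}{Ad}
\renewcommand{\theenumi}{\alph{enumi}}

\begin{document}

\title{One level of the Gromov-Wasserstein hierarchy determines every closed connected Riemannian manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
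The Gromov-Wasserstein distance has a hierarchy of linear and semidefinite relaxations, each computable in polynomial time on finite spaces. No level of the hierarchy is a metric, since each vanishes on some pair of non-isometric finite spaces. We show that this obstruction disappears in Riemannian geometry. The linear relaxation of order $64$ separates a closed connected Riemannian manifold, with its normalized volume, from every compact metric measure space not isomorphic to it. The order does not depend on the dimension, and no curvature, genericity or analyticity assumption is made. For finite exponents, convergence to such a manifold in the relaxed distance is equivalent to Gromov-Wasserstein convergence, although we obtain no rate. We also show that a closed connected manifold is determined by the integrals of its heat kernel over graphs of treewidth at most $63$; cycles alone give the spectrum. The proof rests on a dimension-free reconstruction theorem in orthogonal invariant theory.
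\end{abstract}

\maketitle

\section{Introduction}

The Gromov-Hausdorff distance measures how far two compact metric spaces are from being isometric~\cite{gromov}. For spaces that carry a probability measure, M\'emoli's Gromov-Wasserstein distance plays the same role~\cite{memoli11}. Both are used to compare shapes and data sets, and in a typical application the two spaces are finite samples from Riemannian manifolds whose dimension need not be small or known.

These distances are hard to compute (see~\cite{bgp} for recent results). Villar, Bandeira, Blumberg and Ward~\cite{vbbw} proposed a semidefinite relaxation, proved that its value obeys the triangle inequality, and began the study of the topology it induces. Semidefinite relaxations of the Gromov-Wasserstein problem were developed further in~\cite{cnks}, and they are now understood as the bottom of a hierarchy of polynomial-time pseudometrics~\cite{mula,tns}.

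The defect of these pseudometrics, already pointed out in~\cite{vbbw}, is that they can vanish on different spaces. Climbing a fixed number of levels does not help, because the graphs of Cai, F\"urer and Immerman defeat any given level~\cite{cfi,am,owwz}. One is therefore led to ask whether some fixed relaxation is a true metric, with the correct topology, on the smooth objects that the data are supposed to come from.

The positive results that we know of restrict either the dimension or the spaces. Conformal geometry gives a polynomial-time metric on disk-type surfaces~\cite{ld}. The Gromov-Hausdorff distance between planar point sets can be approximated within a constant factor~\cite{majhi}. Distributions of distances recognize special spaces, such as round spheres, but fail in general~\cite{mn}. Point clouds in $\R^n$ are distinguished by the $(n-1)$-dimensional Weisfeiler-Leman test~\cite{dellerose}, which corresponds to a level of the hierarchy that grows with $n$. The growth has a natural source: to specify an isometry one specifies the image of a frame, and a frame has $n$ vectors.

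In this paper, we show that for manifolds the level need not grow at all. We consider the linear relaxation $\Drp$ of order $r$ of the Gromov-Wasserstein distance $D_p$, where $1\le p<\infty$. On finite spaces it is a linear program with $(|X||Y|)^r$ variables. We prove that if $X$ is a closed connected Riemannian manifold with normalized volume and $Y$ is any compact metric measure space, then
\[
\tilde D_{64,p}(X,Y)=0 \quad\text{if and only if}\quad X \text{ and } Y \text{ are isomorphic}
\]
(Theorem~\ref{main}). Moreover, a sequence of compact spaces converges to $X$ for $\tilde D_{64,p}$ exactly when it does for $D_p$ (Theorem~\ref{topology}). Thus one relaxation metrizes the Gromov-Wasserstein topology on the closed connected manifolds of all dimensions at once. The same statements hold for continuous positive densities and for solid shapes in Euclidean space, and they pass to every stronger relaxation. The method also shows that the heat kernel integrals over graphs of treewidth at most $63$ determine a closed connected manifold (Theorem~\ref{treewidth}), whereas the spectrum does not~\cite{milnor,sunada}. These results are qualitative. The constant $64$ is not optimized and is far too large for computation, and we do not decide whether the original program of~\cite{vbbw}, which has order $2$, suffices.

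The proof has three parts. Blowing up a solution of cost zero at a point gives a correspondence between polynomials in boundedly many vector variables on two Euclidean spaces. Next we show that such a correspondence is governed by an actual compact linear group, acting on the subspace that finitely many generic vectors generate. Finally, we prove that for any compact linear group one can name $26$ vectors so that the linear and bilinear invariants of their stabilizer determine the orbit of any pair of vectors. Algebras of bilinear forms are classified by traces, and the marginal constraints of the relaxation say that traces are preserved.

\section{Background}

A \emph{metric measure space} is a metric space with a Borel probability measure of full support. It is assumed compact unless we call it \emph{Polish}, in which case it is only complete and separable. Two such spaces are \emph{isomorphic} if there is a measure-preserving isometry between them. Given $(X,d_X,\mu)$ and $(Y,d_Y,\nu)$, we put
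\[
\Gamma\big((x_1,y_1),(x_2,y_2)\big)=|d_X(x_1,x_2)-d_Y(y_1,y_2)|.
\]
Throughout the paper $1\le p<\infty$. The Gromov-Wasserstein distance is
\begin{equation}\label{gw}
D_p(X,Y)=\frac12\inf_\gamma\|\Gamma\|_{L^p(\gamma\otimes\gamma)},
\end{equation}
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. It is a metric on isomorphism classes of compact spaces~\cite{memoli11}.

We also use the Gromov-Prokhorov distance, the infimum of the Prokhorov distances between $\mu$ and $\nu$ over isometric embeddings in a common space. Greven, Pfaffelhuber and Winter~\cite{gpw} proved that a sequence $(Y_m,\nu_m)$ has a subsequence converging in this distance to a Polish space provided that the laws of $d_{Y_m}$ under $\nu_m\otimes\nu_m$ are tight and that for every $\epsilon>0$ there is $\delta>0$ with
\begin{equation}\label{gpw}
\sup_m\ \nu_m\{y\colon \nu_m(B(y,\epsilon))\le\delta\}\le\epsilon .
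\end{equation}

Our results apply to the following class of spaces.

\begin{definition}
A \emph{Riemannian body} is a metric measure space $(X,d_X,\mu)$ such that $X$ is a compact subset of a complete connected smooth Riemannian manifold $M$ of positive dimension, $d_X$ is the restriction of the distance of $M$, and $X$ contains an open ball of $M$ on which $\mu$ has a continuous positive density with respect to volume.
\end{definition}

Examples are closed connected manifolds with a continuous positive density, and closures of nonempty bounded open subsets of $\R^n$ with normalized Lebesgue measure.

\begin{remark}\label{reconstruction}
By Gromov's reconstruction theorem~\cite{gromov}, a compact metric measure space is determined by the integrals of $\prod_{uv\in E(F)}d_X(x_u,x_v)$ over all finite multigraphs $F$. On a finite space, those with $F$ of bounded treewidth can be evaluated in polynomial time. Theorem~\ref{treewidth} says that they are enough for Riemannian bodies.
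\end{remark}

\section{Linear and semidefinite relaxations of higher order}

A coupling $\gamma$ gives rise to the measure $\gamma^{\otimes r}$ on $(X\times Y)^r$. We relax~\eqref{gw} by retaining only some linear properties of this measure, as in~\cite{mula,tns}.

\begin{definition}
Let $r\ge2$. A \emph{pseudo-coupling of order $r$} is the law $\pi$ of an exchangeable list of random pairs $(x_1,y_1),\dots,(x_r,y_r)$ in $X\times Y$ such that $x_r$ has law $\mu$ and is independent of the first $r-1$ pairs, and $y_r$ has law $\nu$ and is independent of the first $r-1$ pairs. With $\Gamma$ evaluated on the first two pairs, we set
\[
\Drp(X,Y)=\frac12\inf_\pi\|\Gamma\|_{L^p(\pi)} .
\]
\end{definition}

By exchangeability the law $\pi_j$ of the first $j$ pairs satisfies the same conditions with $j$ in place of $r$. Hence $\Drp$ is nondecreasing in $r$, and $(y_1,\dots,y_r)$ has law $\nu^{\otimes r}$. Clearly $\Drp\le D_p$. For finite spaces, $(2\Drp)^p$ is the value of a linear program in $(|X||Y|)^r$ variables. It is computable in polynomial time when the data are rational and $r,p$ are fixed integers.

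\begin{remark}
For even $r$ one obtains a semidefinite relaxation by requiring also that $\pi$ be positive semidefinite as a kernel on $(X\times Y)^{r/2}$. Its value lies between $\Drp$ and $D_p$. For $r=2$ and uniform measures on $N$ points each, this is the distance $\tilde d_{\mathcal{GH},p}$ of~\cite{vbbw}, with $\pi=\hat{\mathbf Z}/N^2$. Indeed, write their matrix $\mathbf Z$ as the Gram matrix of vectors $v_{ij}$ and a unit vector $v_0$, and let $s=\sum v_{ij}$. Their constraints give $|s|^2=N\langle s,v_0\rangle$ and $\langle s,v_0\rangle\ge N$, so $s=Nv_0$. Their inequalities on partial sums are then equalities, and say that $\sum_iv_{ij}=\sum_jv_{ij}=v_0$.
\end{remark}

The composition argument of~\cite{vbbw} extends to every order (compare~\cite{tns}).

\begin{proposition}\label{triangle}
The function $\Drp$ satisfies the triangle inequality on Polish metric measure spaces.
\end{proposition}

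\begin{proof}
Take pseudo-couplings of $X$ with $Y$ and of $Y$ with $Z$. Glue them along $Y^r$, so that $x=(x_i)$ and $z=(z_i)$ are conditionally independent given $y=(y_i)$. The resulting list of triples is exchangeable. Since $y_r$ is independent of $(y_i,z_i)_{i<r}$, the conditional law of $(z_i)_{i<r}$ given $(x,y)$ depends only on $(y_i)_{i<r}$. Since $x_r$ is independent of $(x_i,y_i)_{i<r}$, it is therefore independent of $(x_i,y_i,z_i)_{i<r}$. The same holds for $z_r$. So $(x_i,z_i)_{i\le r}$ defines a pseudo-coupling, and Minkowski's inequality bounds its cost.
\end{proof}

We will use solutions of cost zero only through the following measured version of Hella's bijective pebble game~\cite{hella}.

\begin{definition}\label{strategy}
A \emph{strategy of width $r$} between $X$ and $Y$ is a family of nonempty closed sets $R_j\subset(X\times Y)^j$, $0\le j\le r$, with the following properties.
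\begin{enumerate}
\item The family is stable under permuting and deleting pairs.
\item $\Gamma$ vanishes on $R_2$.
\item\label{coupling} If $z\in R_j$ and $j<r$, some coupling of $\mu$ and $\nu$ is concentrated on $\{(x,y)\colon (z,(x,y))\in R_{j+1}\}$.
\end{enumerate}
\end{definition}

The set in~(\ref{coupling}) is compact and the measures have full support. So every $x\in X$ has a \emph{partner} $y\in Y$ such that $(x,y)$ can be appended to $z$, and every $y$ has a partner $x$.

\begin{lemma}\label{zero}
If $\Drp(X,Y)=0$, there is a strategy of width $r$ between $X$ and $Y$.
\end{lemma}

\begin{proof}
The pseudo-couplings form a weakly compact set, so one of them, $\pi$, has cost zero. Let $R_j$ be the support of $\pi_j$. Properties (a) and (b) are immediate. Given $z\in R_j$, condition $\pi_{j+1}$ on the event that the first $j$ pairs lie in a small neighborhood of $z$. The last pair still has marginals $\mu$ and $\nu$. As the neighborhood shrinks, a subsequence of these measures converges to $\delta_z\otimes\gamma$ for a coupling $\gamma$. The limit is concentrated on the closed set $R_{j+1}$.
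\end{proof}

\section{Reconstruction in Euclidean space}

In this section, we prove the linear statement on which everything else depends. Let $V$ and $V'$ be Euclidean spaces of finite positive dimension, and let $\Omega_j=V^j\sqcup V'^j$. In particular $\Omega_0$ has two points.

\begin{definition}\label{system}
A \emph{matched system of width $k$} is a family of unital real algebras $A_j$, $0\le j\le k$, of functions on $\Omega_j$ that are polynomial on $V^j$ and on $V'^j$, with the following properties.
\begin{enumerate}
\item $A_0$ consists of the constant functions, and $\langle x_1,x_2\rangle\in A_2$.
\item If the variables of $f\in A_j$ are replaced by fixed linear combinations of $j'\le k$ vector variables, the result lies in $A_{j'}$.
\item $A_j$ is stable under the Laplacian $\Delta_{x_i}$ in each vector variable.
\end{enumerate}
\end{definition}

\begin{theorem}\label{linear}
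For every matched system of width $59$ there is a linear isometry $g$ of $V$ onto $V'$ such that $f(gu_1,gu_2)=f(u_1,u_2)$ for all $f\in A_2$ and $u_1,u_2\in V$.
\end{theorem}

If tensors of all orders may be contracted, statements of this kind follow from classical invariant theory; see~\cite{schrijver}. The content of Theorem~\ref{linear} is that the number of variables is independent of the dimension. Algebras of polynomials stable under the Laplacian were studied by Mendes and Radeschi~\cite{mr20,mr23}. In one vector variable they need not come from any group. In~\cite{mr23} they also pass to several variables by generalized polarization, and show that this generates the invariants for a class of representations that includes those of finite groups. The elementary facts in Section~\ref{sec:classes} are in the spirit of their work.

\subsection{Compact linear groups}\label{sec:groups}

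Let $W$ be a Euclidean space and $G\subset O(W)$ a closed subgroup, not necessarily connected. We give its Lie algebra $\fg\subset\mathfrak{so}(W)$ the inner product $\tr(S^\top T)$, and write $\|\cdot\|$ for the corresponding norm on $\operatorname{End}(W)$. An ideal $\fs$ of $\fg$ with orthonormal basis $(T_\alpha)$ has the Casimir operator $C_\fs=\sum_\alpha T_\alpha^\top T_\alpha$. It is positive semidefinite, commutes with $\fg$, and has trace $\dim\fs$. The center and the simple ideals of $\fg$ are mutually orthogonal, so $C_\fg$ is the sum of their Casimir operators. We write $\fs W$ for the span of the vectors $Tw$ with $T\in\fs$ and $w\in W$, and we call a simple ideal \emph{large} if
\[
\dim\fs>4\dim\fs W .
\]

We need one consequence of the classification of simple Lie algebras.

\begin{lemma}\label{small}
Let $E$ be a nontrivial irreducible complex representation of a compact simple Lie algebra $\fs$, with $4\dim_{\mathbb C}E<\dim\fs$. Then $\fs$ is $\mathfrak{so}(n)$ with $n\ge10$, $\mathfrak{su}(n)$ with $n\ge5$, or $\mathfrak{sp}(n)$ with $n\ge4$, and $E$ is the defining representation or its dual. No nontrivial irreducible representation of $\fs$ has a smaller Casimir eigenvalue than $E$.
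\end{lemma}

\begin{proof}
The dimension and the Casimir eigenvalue increase when a dominant weight is added to the highest weight, so both statements can be read from the tables of fundamental representations~\cite{bourbaki}. For the exceptional algebras, the least dimensions are $7,26,27,56,248$, against $\dim\fs=14,52,78,133,248$. For the classical algebras, the fundamental representations other than the defining one and its dual have dimension at least $\frac14\dim\fs$. So do the Cartan products of two defining or dual representations. Up to a factor depending only on $\fs$, the Casimir eigenvalue of the $j$th fundamental representation is $j(n-j)$ for $\mathfrak{su}(n)$ and $j(2n+2-j)$ for $\mathfrak{sp}(n)$. For $\mathfrak{so}(n)$ it is $j(n-j)$ on the $j$th exterior power and $n(n-1)/8$ on spinors. In the stated ranges the minimum occurs at $j=1$.
\end{proof}

The next lemma is a variant of the index criterion of Andreev, Vinberg and Elashvili~\cite{ave}, applied to group elements so that it also excludes finite stabilizers.

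\begin{lemma}\label{base}
If $\fg$ has no large ideal, some point of $W^{25}$ has trivial stabilizer in $G$.
\end{lemma}

\begin{proof}
We first show that the eigenvalues of $C_\fg$ are at most $6$. Let $\fs$ be a simple ideal, and let $c$ be the eigenvalue of $C_\fs$ on a nontrivial irreducible $\fs$-submodule $E$ of $W\otimes\mathbb C$. If $4\dim E\ge\dim\fs$, then $c\le4$ because $c\dim E\le\tr C_\fs=\dim\fs$. Otherwise Lemma~\ref{small} shows that $c$ is the least eigenvalue of $C_\fs$ on $\fs W$. Then $c\dim\fs W\le\dim\fs$, and $c\le4$ because $\fs$ is not large.

Now let $E$ be an irreducible $\fg$-submodule of $W\otimes\mathbb C$. An element $T$ of the center acts on it by a scalar $\sqrt{-1}\,\chi(T)$ with $|\chi(T)|\le\|T\|$, so the center contributes at most $1$ to the eigenvalue of $C_\fg$. Let $\fs_1,\dots,\fs_q$ be the simple ideals that act nontrivially on $E$. Then $E$ is a tensor product of irreducible modules for them, of dimensions $e_1\ge\dots\ge e_q\ge2$, say. The eigenvalue $c_i$ of $C_{\fs_i}$ on $E$ satisfies
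\[
c_i\,e_1\cdots e_q\le\dim\fs_i\le e_i^2 .
\]
For $i\ge2$ this gives $c_i\le2^{2-q}$, so these ideals contribute at most $(q-1)2^{2-q}\le1$. Since $c_1\le4$, the total is at most $6$.

By the slice theorem~\cite{bredon}, there is a point of $W^{25}$ whose stabilizer $H$ acts trivially on the normal space to its orbit. As an $H$-module, $W^{25}$ is then the sum of $\fg/\mathfrak h$ and a trivial module. Let $h\in H$. Since $\Ad h$ is orthogonal,
\[
25\tr_W(1-h)=\tr_{\fg/\mathfrak h}(1-\Ad h)\le\tr_{\fg}(1-\Ad h).
\]
An orthogonal map $U$ satisfies $2\tr(1-U)=\|U-1\|^2$. With $(T_\alpha)$ an orthonormal basis of $\fg$, we obtain
\[
25\|h-1\|^2\le\sum_\alpha\|hT_\alpha-T_\alpha h\|^2\le2\sum_\alpha\big(\|(h-1)T_\alpha\|^2+\|T_\alpha(h-1)\|^2\big)\le24\|h-1\|^2 .
\]
Hence $h=1$.
\end{proof}

For a group such as $O(n)$ no bounded number of vectors has trivial stabilizer. The following substitute holds for all groups.

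\begin{proposition}\label{group}
For every closed subgroup $G\subset O(W)$ there is $a\in W^{26}$, with stabilizer $G_a$, that has the following property. Suppose that $(u_1,u_2)$ and $(w_1,w_2)$ in $W^2$ satisfy
\[
\ell(u_s)=\ell(w_s),\qquad\beta(u_s,u_t)=\beta(w_s,w_t)\qquad(s,t\in\{1,2\})
\]
for all $G_a$-invariant linear forms $\ell$ and bilinear forms $\beta$. Then they lie in the same $G$-orbit.
\end{proposition}

\begin{proof}
Let $\fs_1,\dots,\fs_q$ be the large ideals and $W_i=\fs_iW$. By Lemma~\ref{small}, we can identify $W_i$ isometrically with a space $\F_i^{n_i\times m_i}$ of matrices over $\F_i=\R$, $\mathbb C$ or $\mathbb H$, on which $\fs_i=\mathfrak{so}(n_i)$, $\mathfrak{su}(n_i)$ or $\mathfrak{sp}(n_i)$ acts from the left. The commutant of this action is $\F_i^{m_i\times m_i}$, acting from the right. Since $\dim\fs_i\le\frac12n_i(n_i+1)\dim_\R\F_i$ and $\fs_i$ is large, we have $n_i\ge8m_i$.

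Suppose that $\fs_j\fs_iW\ne0$ for some $j\ne i$. Then $\fs_j$ embeds in the commutant of $\fs_i$ on $W_i$, so $\dim\fs_j\le\dim W_i<\dim\fs_i$. This is impossible, because the hypothesis is symmetric in $i$ and $j$. Hence the $W_i$ are mutually orthogonal. Let $W_0$ be the orthogonal complement of their sum. Let
\[
\mathcal B=\bigoplus_{i=1}^q\F_i^{m_i\times m_i}\subset\operatorname{End}(W)
\]
be the algebra of operators that vanish on $W_0$ and commute with all the large ideals. The group $G$ permutes the large ideals. It therefore acts orthogonally on $\overline W=W_0\oplus\mathcal B$, by conjugation on the second summand. Let $\overline G$ be its image in $O(\overline W)$.

We claim that $\overline G$ has no large ideal. The $\fs_i$ act trivially on $\overline W$. So a simple ideal of the Lie algebra of $\overline G$ is the isomorphic image of a simple ideal $\fs\subset\fg$ that is not large for $W$. If $\fs$ acts trivially on $W_0^\perp$, then $\fs\overline W$ contains $\fs W_0=\fs W$. If not, restriction to $W_0^\perp$ embeds $\fs$ in $\mathcal B$, and $\fs\overline W$ contains a copy of $[\fs,\fs]=\fs$. In both cases $\dim\fs\le4\dim\fs\overline W$, as claimed.

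Choose $y\in W$ whose component in each $W_i$, $i\ge1$, has rank $m_i$. Let $P\colon\operatorname{End}(W)\to\mathcal B$ be the orthogonal projection, and write $x_0$ for the $W_0$-component of $x\in W$. The map
\[
W\to\overline W,\qquad x\mapsto\big(x_0,P(xy^\top)\big)
\]
is equivariant for the stabilizer of $y$. It is onto, because its adjoint $(w,B)\mapsto w+By$ is injective. By Lemma~\ref{base} we can choose $25$ vectors in $W$ whose images have trivial joint stabilizer in $\overline G$. Let $a$ consist of these vectors and $y$.

Then $G_a$ acts trivially on $\overline W$. So the forms $\langle w,\cdot\rangle$ with $w\in W_0$ and $\langle B\,\cdot,\cdot\rangle$ with $B\in\mathcal B$ are $G_a$-invariant. The values of these forms on $u_1,u_2$ determine the $W_0$-components of the two vectors. For each $i\geq1$ they also determine the $\F_i$-valued Gram matrix of the $2m_i$ columns of the $W_i$-components. Thus a unitary matrix over $\F_i$ carries the columns of $(u_1,u_2)$ to those of $(w_1,w_2)$. As $2m_i<n_i$, it can be chosen in $SO(n_i)$, $SU(n_i)$ or $Sp(n_i)$. This group lies in $G$ and acts trivially on the other summands, so the product of these $q$ matrices is the required element of $G$.
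\end{proof}

\subsection{Equivalent tuples and covariants}\label{sec:classes}

Fix a matched system of width $k=59$. Applying the Laplacian to $|x|^2$ and setting $x=0$ shows that $V$ and $V'$ have the same dimension $n$. Within the bound $k$ on the number of variables, the system is stable under three further operations.

First, we may take the coefficient of a power of $t$ in $f(\dots,tx_i,\dots)$ or in $f(\dots,x_i+tu,\dots)$, by interpolation in $t$. Second, we may form
\[
\langle\nabla_uf,\nabla_uh\rangle=\tfrac12\big(\Delta_u(fh)-f\Delta_uh-h\Delta_uf\big).
\]
Third, we may average a variable $u$ over the unit sphere. Indeed, the average of a polynomial that is homogeneous of degree $2m$ in $u$ is $\Delta_u^mf$ times a constant depending only on $n$ and $m$, and in odd degrees it is zero. We denote this average by $\int f\,d\sigma(u)$.

For $a,b\in\Omega_j$ we write $a\sim b$ if $f(a)=f(b)$ for all $f\in A_j$. This is a closed equivalence relation, and linear substitutions preserve it. Equivalent tuples have the same Gram matrix, so the classes are compact. The two points of $\Omega_0$ are equivalent.

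\begin{lemma}\label{extension}
Let $a\sim b$ in $\Omega_j$ and let $j+s\le k$. For each $s$-tuple $u$ in the space containing $a$, there is an $s$-tuple $v$ in the space containing $b$ with $(a,u)\sim(b,v)$.
\end{lemma}

\begin{proof}
By induction and scaling we may assume that $u$ is a single unit vector. Let $f=(f_1,\dots,f_q)$ be a finite list of elements of $A_{j+1}$. The images of $\sigma$ under $f(a,\cdot)$ and $f(b,\cdot)$ are compactly supported and have the same moments, so they have the same support. Hence some unit vector $v$ satisfies $f(b,v)=f(a,u)$. By compactness of the sphere, one $v$ works for all of $A_{j+1}$.
\end{proof}

A \emph{covariant} in $j<k$ variables is a pair $F$ of polynomial maps $V^j\to V$ and $V'^j\to V'$ such that $\langle F(x),u\rangle\in A_{j+1}$. The coordinates $x_i$ are covariants, and so are the gradients $\nabla_{x_i}f$ of any $f\in A_j$. Covariants can be substituted for variables. Namely, if $f\in A_{j+1}$, then by Taylor's formula
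\begin{equation}\label{substitution}
f(x,F(x))=\sum_{m\ge0}\frac1{m!}\,(\partial^mf)(x,0)\in A_j,\qquad\text{where }\ \partial f=\big\langle\nabla_uf,\nabla_u\langle F(x),u\rangle\big\rangle .
\end{equation}

Put $L=29$, so that $k=2L+1$. For $c\in V^L$, let $W(c)\subset V$ be the set of values at $c$ of the covariants in $L$ variables. It is a linear subspace that contains the entries of $c$. Its dimension may be much larger than $L$.

\begin{lemma}\label{closure}
Let $c,c'\in V^L$.
\begin{enumerate}
\item If $e\in W(c)^L$, then $W(e)\subset W(c)$.
\item If $c\sim c'$, there is a linear isometry $g$ of $W(c)$ onto $W(c')$ such that $gc=c'$ and $ge\sim e$ for every $e\in W(c)^L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F,F_1,\dots,F_L$ be covariants in $L$ variables. Regard $\langle F(y),u\rangle$ as a function of the $2L+1$ variables $(x,u,y)$, and use~\eqref{substitution} to replace each $y_i$ by $F_i(x)$. This shows that $F(F_1,\dots,F_L)$ is a covariant, which proves (a). In the same way $\langle F_1,F_2\rangle\in A_L$, and $f(F_1,\dots,F_L)\in A_L$ for all $f\in A_L$. The first fact shows that $F(c)\mapsto F(c')$ is a well-defined linear isometry $g$. The second shows that $ge\sim e$.
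\end{proof}

\subsection{Reduction to a compact group}

We now produce a group. If $A_L$ were known to be an algebra of invariants, the next proposition would be the reduction of Luna and Richardson~\cite{lr}, with $W^L$ a generalized section in the sense of~\cite{got}. Here no group is given in advance.

\begin{proposition}\label{reduction}
There are a subspace $W\subset V$ and a closed subgroup $G\subset O(W)$ such that, for every $j\le L$, each equivalence class in $\Omega_j$ meets $W^j$ in exactly one $G$-orbit.
\end{proposition}

\begin{proof}
Padding with zero vectors, we may assume $j=L$. Every class meets $V^L$ by Lemma~\ref{extension}, so we consider only classes in $V^L$. The same lemma shows that they are equidistant: for every class $\mathcal O$,
\begin{equation}\label{equidistant}
c\sim c'\quad\Longrightarrow\quad\dist(c,\mathcal O)=\dist(c',\mathcal O).
\end{equation}

Call $c\in V^L$ \emph{regular} if both $W(c)$ and the span of the gradients $\nabla f(c)\in V^L$, $f\in A_L$, have the largest possible dimension. The regular points form a nonempty Zariski open set. Fix a regular point $b$, and put
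\[
W=W(b),\qquad G=\{g\in O(W)\colon ge\sim e\text{ for all }e\in W^L\}.
\]
This is a closed subgroup. Since $b\in W^L$, regular points are dense in $W^L$. By Lemma~\ref{closure}(a), every regular $c\in W^L$ has $W(c)=W$.

We claim that for every class $\mathcal O$ and every $c\in W^L$,
\begin{equation}\label{nearest}
\text{some point of $\mathcal O$ nearest to $c$ lies in $W^L$.}
\end{equation}
By density and compactness it is enough to treat regular $c$. Choose $f_1,\dots,f_q\in A_L$ whose gradients at $c$ form a basis of the span of all the gradients. Near $c$ these gradients stay independent, and by maximality they still span all the others. Hence the level set of $(f_1,\dots,f_q)$ through $c$ is, near $c$, a connected submanifold on which all of $A_L$ is constant. Let $c^*$ be a point of $\mathcal O$ nearest to $c$. By~\eqref{equidistant}, $c$ minimizes the distance to $c^*$ on this submanifold. So $c^*-c$ is a linear combination of the $\nabla f_i(c)$. The entries of these gradients are values of covariants and lie in $W(c)=W$. This proves~\eqref{nearest}, and in particular every class meets $W^L$.

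It remains to show that equivalent points $c,c'\in W^L$ lie in one orbit. Choose regular points $c_m\in W^L$ converging to $c$. By~\eqref{equidistant} and~\eqref{nearest} there are $c_m'\in W^L$ with $c'_m\sim c_m$ and $|c'_m-c'|\le|c_m-c|$. Lemma~\ref{closure} gives an isometry $g_m$ of $W=W(c_m)$ onto $W(c'_m)\subset W$. It belongs to $G$ and sends $c_m$ to $c'_m$. Any limit point of the $g_m$ sends $c$ to $c'$.
\end{proof}

\subsection{Construction of the isometry}

\begin{proof}[Proof of Theorem~\ref{linear}]
Take $W$ and $G$ from Proposition~\ref{reduction} and $a\in W^{26}$ from Proposition~\ref{group}. By Lemma~\ref{extension}, choose $a'\in V'^{26}$ with $a'\sim a$. Let $\bar a$ stand for either $a$ or $a'$, and let $u$ be a tuple of $s\le3$ vectors in the corresponding space. Since $26+s\le L$, Proposition~\ref{reduction} gives a tuple in $W^{26+s}$ equivalent to $(\bar a,u)$. It also gives an element of $G$ moving the first $26$ entries of that tuple to $a$. Thus
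\begin{equation}\label{representative}
(\bar a,u)\sim(a,w)\quad\text{for some $w\in W^s$, unique up to $G_a$.}
\end{equation}

Let $\beta$ be a $G_a$-invariant $s$-linear form on $W$, with $s=1$ or $2$. Using~\eqref{representative}, define a function on $\Omega_s$ by $\tilde\beta(u)=\beta(w)$. It is $s$-linear on $V$ and on $V'$, as one sees by applying~\eqref{representative} to $s+1$ vectors and making a linear substitution. We claim that
\begin{equation}\label{definable}
\tilde\beta(u)=f(\bar a,u)\quad\text{for some $f\in A_{26+s}$ that is linear in each of its last $s$ variables.}
\end{equation}
The function $(\bar a,u)\mapsto\tilde\beta(u)$ is continuous and takes equal values at equivalent points. By the Stone-Weierstrass theorem, on tuples $u$ of unit vectors it is a uniform limit of elements of $A_{26+s}$. In each of the last $s$ variables apply the projection
\[
f(\dots,u_i,\dots)\longmapsto n\int f(\dots,v,\dots)\langle v,u_i\rangle\,d\sigma(v).
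\]
These projections preserve $A_{26+s}$, are continuous in the uniform norm, and fix $\tilde\beta$. So $\tilde\beta$ is a limit of functions of the kind described in~\eqref{definable}. Those functions form a finite-dimensional space, and the claim follows.

Let $\mathcal E$ be the space of pairs $(T,T')\in\operatorname{End}(V)\times\operatorname{End}(V')$ for which there is $f\in A_{28}$, bilinear in its last two variables, with
\[
\langle Tu,v\rangle=f(a,u,v),\qquad\langle T'u',v'\rangle=f(a',u',v').
\]
It contains the identity and is stable under transposition. The formulas
\[
\langle T_1T_2u,v\rangle=n\int\langle T_2u,z\rangle\langle T_1z,v\rangle\,d\sigma(z),\qquad\tr T=n\int\langle Tz,z\rangle\,d\sigma(z)
\]
show that $\mathcal E$ is an algebra and, because $a\sim a'$, that $\tr T=\tr T'$. An algebra of real matrices stable under transposition is semisimple. Its modules $V$ and $V'$ have the same character, so there is a module isomorphism $h\colon V\to V'$. The operator $h^\top h$ commutes with every $T$. Hence $g=h(h^\top h)^{-1/2}$ is an isometry with $gT=T'g$ for all $(T,T')\in\mathcal E$.

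If $F$ is a covariant in $26$ variables, then $(F(a)F(a)^\top,F(a')F(a')^\top)\in\mathcal E$, so $gF(a)=\pm F(a')$. A vector space is not the union of two proper subspaces, so one sign works for all $F$. Replacing $g$ by $-g$ if necessary, we take it to be $+$. By~\eqref{definable}, $g$ now preserves every one of the linear and bilinear forms $\tilde\beta$.

Finally, let $u\in V^2$. By~\eqref{representative} there are $w,w'\in W^2$ with $(a,u)\sim(a,w)$ and $(a',gu)\sim(a,w')$. All $G_a$-invariant linear and bilinear forms take the same values on the entries of $w$ as on those of $w'$. By Proposition~\ref{group}, $w$ and $w'$ lie in the same $G$-orbit. Therefore $u\sim w\sim w'\sim gu$.
\end{proof}

\section{Topological properties of the relaxed distances}

We now return to metric measure spaces. We first prove that the relaxed distance separates Riemannian bodies from all other spaces, and then identify the topology that it induces.

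\subsection{Separation of Riemannian bodies}

\begin{theorem}\label{main}
Let $X$ be a Riemannian body, $Y$ a compact metric measure space, $r\ge64$ and $1\le p<\infty$. The following are equivalent.
\begin{enumerate}
\item $\Drp(X,Y)=0$.
\item There is a strategy of width $64$ between $X$ and $Y$.
\item $X$ and $Y$ are isomorphic.
\end{enumerate}
In particular, $\tilde D_{64,p}$ is a metric on the set of isometry classes of closed connected Riemannian manifolds of all positive dimensions, each taken with its normalized volume.
\end{theorem}

\begin{proof}
We have (c)$\Rightarrow$(a) because $\Drp\le D_p$, and (a)$\Rightarrow$(b) by Lemma~\ref{zero}. Assume (b), and let $(R_j)$ be the strategy. We write $d$ for both metrics.

\smallskip
\emph{Step 1: geodesics from a base point.}
Let $o$ be the center of a ball of $M$ on which $\mu$ has a continuous positive density. Choose $\epsilon>0$ smaller than the radius of this ball and than the injectivity radius at $o$. Let $o'\in Y$ be a partner of $o$. Call a list of at most $63$ pairs \emph{admissible} if together with $(o,o')$ it belongs to the strategy. From now on partners are chosen, one after another, so as to form admissible lists.

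Let $\Sigma\subset X$ and $\Sigma'\subset Y$ be the spheres of radius $\epsilon$ about $o$ and $o'$. We identify $\Sigma$ with the unit sphere of $V=T_oM$ by $\xi\mapsto\exp_o(\epsilon\xi)$. Say that $x\in X$ is \emph{aligned} with $\xi\in\Sigma$ if $d(x,\xi)=|d(o,x)-\epsilon|$, and use the same definition in $Y$. In $X$, alignment means that $x=\exp_o(t\xi)$ with $t=d(o,x)$. Consequently:
\begin{itemize}
\item every $x$ is aligned with some $\xi$, which is unique if $0<d(o,x)\le\epsilon$;
\item for given $\xi$ and $t\ge0$, at most one point at distance $t$ from $o$ is aligned with $\xi$, and there is one if $t\le\epsilon$.
\end{itemize}
We denote the latter point by $\xi(t)$. Each of these statements concerns the distances among $o$ and at most three other points, so by taking partners we see that they hold in $Y$ as well. If $(\xi,\xi')\in\Sigma\times\Sigma'$ occurs in an admissible list of length less than $63$, then $\xi(t)$ exists exactly when $\xi'(t)$ does, and each is the only partner of the other.

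\smallskip
\emph{Step 2: a tangent space for $Y$.}
Let $\xi',\eta'\in\Sigma'$ have partners $\xi,\eta$. Then $d(\xi'(t),\eta'(t))=d(\xi(t),\eta(t))$ for $t\le\epsilon$, so
\[
\kappa(\xi',\eta'):=\lim_{t\to0}\Big(1-\frac{d(\xi'(t),\eta'(t))^2}{2t^2}\Big)=\langle\xi,\eta\rangle .
\]
The graph of $\kappa$ is a continuous image of a compact set of admissible lists. Hence $\kappa$ is continuous. Let $V'$ be the span of the functions $\kappa(\xi',\cdot)$ on $\Sigma'$, with the symmetric bilinear form determined by $\langle\kappa(\xi',\cdot),h\rangle=h(\xi')$.

Given real numbers $\alpha_1,\alpha_2$, write $\alpha_1\xi+\alpha_2\eta=t\zeta$ with $t\ge0$ and $\zeta\in\Sigma$, and let $\zeta'$ be a partner of $\zeta$. Taking a partner for an arbitrary further point of $\Sigma'$, we find that
\[
\alpha_1\kappa(\xi',\cdot)+\alpha_2\kappa(\eta',\cdot)=t\kappa(\zeta',\cdot).
\]
So every element of $V'$ has the form $t\kappa(\zeta',\cdot)$. Its square length is $t^2$, so the form is positive definite. The map $\xi'\mapsto\kappa(\xi',\cdot)$ takes $\Sigma'$ continuously onto the unit sphere of $V'$. It is injective, since $\kappa(\xi',\eta')=1$ forces $\xi=\eta$ and hence $\xi'=\eta'$. Thus $V'$ has a compact unit sphere, which we identify with $\Sigma'$, and $V'$ is finite-dimensional.

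\smallskip
\emph{Step 3: coupling the uniform measures.}
We claim that for every admissible list of at most $60$ pairs, some coupling of the uniform measures on $\Sigma$ and $\Sigma'$ is concentrated on pairs that can be appended to the list.

Take the coupling of $\mu$ and $\nu$ from Definition~\ref{strategy}(\ref{coupling}). For $\delta<\epsilon$, condition it on the event $0<d(o,x)\le\delta$, which almost surely coincides with the event $0<d(o',y)\le\delta$. Send $(x,y)$ to the pair $(\xi,\xi')$ with which it is aligned. This map has closed graph, so it is continuous. Once $(x,y)$ has been appended to the list, the partner of $\xi$ must be $\xi'$. Deleting $(x,y)$, we see that $(\xi,\xi')$ can be appended to the original list.

The laws $\sigma_\delta$ of $\xi$ and $\sigma'_\delta$ of $\xi'$ do not depend on the list. As $\delta\to0$, $\sigma_\delta$ tends to the uniform measure $\sigma$, because the density of $\mu$ is continuous and positive at $o$. Fix a sequence $\delta\to0$ along which $\sigma'_\delta$ has a limit $\sigma'$. Passing to a weak limit of couplings proves the claim for $\sigma$ and $\sigma'$. Applied to a list consisting of one pair $(\eta,\eta')$, it gives
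\[
\int\langle\eta',\xi'\rangle^m\,d\sigma'(\xi')=\int\langle\eta,\xi\rangle^m\,d\sigma(\xi)\qquad(m\ge0).
\]
The right side does not depend on $\eta$. So the moments of $\sigma'$ are invariant under $O(V')$, and $\sigma'$ is uniform. The case $m=2$ shows that $\dim V'=\dim V=n$.

\smallskip
\emph{Step 4: the matched system.}
For $j\le61$, let $S_j\subset V^j\times V'^j$ consist of the lists $(t_i\xi_i,t_i\xi_i')_{i\le j}$ with $t_i\ge0$ and $(\xi_i,\xi'_i)_{i\le j}$ admissible. The two tuples in such a list have the same Gram matrix. Pairs may be permuted and deleted, and for $j\le60$ any vector of either space can be appended together with a partner. If that vector is a linear combination of the earlier ones, equality of Gram matrices forces its partner to be the same combination. Every linear substitution is a composition of elementary row operations, deletions, and insertions of zero vectors, and each of these needs at most one spare position. Hence the sets $S_j$ with $j\le60$ are stable under all linear substitutions among them.

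For $j\le59$ let $A_j$ be the algebra of polynomial functions $f$ on $\Omega_j$ with $f(u)=f(u')$ whenever $(u,u')\in S_j$. Conditions (a) and (b) of Definition~\ref{system} hold. For (c), let $f\in A_j$ and $(u,u')\in S_j$. Under the coupling from Step~3 we have
\[
f(\dots,u_i+t\xi,\dots)=f(\dots,u'_i+t\xi',\dots)\qquad\text{for all }t.
\]
Averaging and comparing coefficients of $t^2$ gives $\Delta_{x_i}f(u)/2n=\Delta_{x_i}f(u')/2n$. We therefore have a matched system of width $59$. Let $g\colon V\to V'$ be the isometry provided by Theorem~\ref{linear}.

\smallskip
\emph{Step 5: from polynomials to sets.}
Say that compact sets $K\subset V^2$ and $K'\subset V'^2$ \emph{correspond} if $u\in K\Leftrightarrow u'\in K'$ for all $(u,u')\in S_2$. We claim that then $gK=K'$. If one set is empty, so is the other. Otherwise, appending a nearest point together with its partners shows that $\dist(u,K)=\dist(u',K')$ on $S_2$. Hence the compactly supported functions $\phi=\max\{0,1-\dist(\cdot,K)\}$ and $\phi'=\max\{0,1-\dist(\cdot,K')\}$ agree on $S_2$. Consider the polynomials
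\[
u\mapsto\int_{V^2}\langle u,v\rangle^m\phi(v)\,dv,\qquad u'\mapsto\int_{V'^2}\langle u',v'\rangle^m\phi'(v')\,dv' .
\]
The integrands agree on $S_4$. Integrate out the two entries of $v$ in turn, in polar coordinates, using Step~3. This shows that the two polynomials agree on $S_2$, so they form an element of $A_2$. It follows that $\phi$ and $\phi'\circ g$ have the same moments and are equal. Since $K=\{\phi=1\}$ and $K'=\{\phi'=1\}$, the claim is proved.

\smallskip
\emph{Step 6: the isomorphism.}
Let $U\subset V$ be the set of vectors $t\xi$ for which $\xi(t)$ exists, and put $e(t\xi)=\xi(t)$. By Step~1, $e\colon U\to X$ is onto. Its graph is compact, so $U$ is compact and $e$ is continuous. Define $e'\colon U'\to Y$ in the same way. If $(u,u')\in S_2$, then $u\in U^2$ exactly when $u'\in U'^2$, and in that case the list $(e(u_i),e'(u_i'))_{i=1,2}$ is admissible. So for each $t$ the set
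\[
\{u\in U^2\colon d(e(u_1),e(u_2))=t\}
\]
corresponds to its analogue in $V'^2$. By Step~5, $gU=U'$ and $d(e'(gu_1),e'(gu_2))=d(e(u_1),e(u_2))$. Therefore $\Phi(e(u))=e'(gu)$ defines an isometry $\Phi$ of $X$ onto $Y$.

It remains to compare the measures. For a continuous function $\psi$ on $\R$, let $m_\psi(x)=\int\psi(d(x,\cdot))\,d\mu$, and define $m'_\psi$ on $Y$ likewise. By Definition~\ref{strategy}, $m_\psi(x)=m'_\psi(y)$ whenever $(x,y)$ is admissible. Step~5, applied to the sets $\{u\in U^2\colon m_\psi(e(u_1))=t\}$, gives $m'_\psi\circ\Phi=m_\psi$. Hence $\mu$ and $\nu_0=(\Phi^{-1})_*\nu$ give equal mass to every closed ball centered in $X$. By the Besicovitch covering theorem for Riemannian manifolds~\cite[\S2.8]{federer}, every open subset of $M$ is, up to a $(\mu+\nu_0)$-null set, a countable disjoint union of such balls. Thus $\mu=\nu_0$.
\end{proof}

\subsection{The induced topology}

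At every order, the relaxed distance has no more convergent sequences than its zero set forces it to have.

\begin{proposition}\label{proper}
Let $r\ge2$ and $1\le p<\infty$, and let $X,Y_1,Y_2,\dots$ be compact metric measure spaces with $\Drp(X,Y_m)\to0$. Then a subsequence of $(Y_m)$ converges for $D_p$ to a compact space $Y$ with $\Drp(X,Y)=0$.
\end{proposition}

\begin{proof}
For $\epsilon>0$ let $v(\epsilon)=\inf_x\mu(B(x,\epsilon))$, which is positive. Take a pseudo-coupling of $X$ with a Polish space $(Y,\nu)$. Given the first pair $(x_1,y_1)$, the second pair has marginals $\mu$ and $\nu$. So almost surely
\[
\nu(B(y_1,2\epsilon))\ge v(\epsilon)-\mathbb P(\Gamma>\epsilon\mid x_1,y_1).
\]
Two applications of Markov's inequality give
\begin{equation}\label{mass}
\nu\{y\colon\nu(B(y,2\epsilon))<v(\epsilon)/2\}\le\frac{4\Drp(X,Y)}{\epsilon\,v(\epsilon)} .
\end{equation}
This yields~\eqref{gpw} for all large $m$, and the finitely many remaining spaces are compact. Moreover $d_{Y_m}\le\operatorname{diam}X+\Gamma$, so the functions $d_{Y_m}^p$ are uniformly integrable for the measures $\nu_m\otimes\nu_m$.

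Hence a subsequence has a Gromov-Prokhorov limit $Y$, which is Polish. By Strassen's theorem there are couplings $\gamma_m$ of $Y_m$ with $Y$ such that $\Gamma\to0$ in $\gamma_m\otimes\gamma_m$-probability. Uniform integrability and Fatou's lemma then give $D_p(Y_m,Y)\to0$. By Proposition~\ref{triangle}, $\Drp(X,Y)=0$. Now~\eqref{mass} shows that, for each $\epsilon$, the balls of radius $2\epsilon$ about a dense set of points of $Y$ have mass at least $v(\epsilon)/2$. So $Y$ is totally bounded, and therefore compact.
\end{proof}

\begin{theorem}\label{topology}
Let $X$ be a Riemannian body, $r\ge64$ and $1\le p<\infty$. For any compact metric measure spaces $Y_m$,
\[
\Drp(X,Y_m)\to0\quad\text{if and only if}\quad D_p(X,Y_m)\to0 .
\]
Moreover, if $\mathcal X$ is a $D_p$-compact family of Riemannian bodies, then for each $\epsilon>0$ there is $\delta>0$ such that $\Drp(X,Y)<\delta$ implies $D_p(X,Y)<\epsilon$, for all $X\in\mathcal X$ and all compact $Y$.
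\end{theorem}

\begin{proof}
One implication follows from $\Drp\le D_p$. For the other, Proposition~\ref{proper} and Theorem~\ref{main} show that every subsequence has a further subsequence converging to $X$ for $D_p$.

If the last statement failed, there would be $X_m\in\mathcal X$ and $Y_m$ with $\Drp(X_m,Y_m)\to0$ and $D_p(X_m,Y_m)\ge\epsilon$. We may assume that $X_m\to X\in\mathcal X$. Then $\Drp(X,Y_m)\to0$ by the triangle inequality, so $D_p(X,Y_m)\to0$, a contradiction.
\end{proof}

\begin{corollary}
Let $X$ be a Riemannian body, $Y$ a compact metric measure space, and $1\le p<\infty$. Let $X_N$ and $Y_N$ be the first $N$ terms of i.i.d.\ samples from them, with their empirical measures. Almost surely $\tilde D_{64,p}(X_N,Y_N)$ converges, and its limit is zero if and only if $X$ and $Y$ are isomorphic.
\end{corollary}

\begin{proof}
The empirical measures converge weakly almost surely, so $D_p(X_N,X)$ and $D_p(Y_N,Y)$ tend to $0$. By Proposition~\ref{triangle} the limit is $\tilde D_{64,p}(X,Y)$, and Theorem~\ref{main} applies.
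\end{proof}

\subsection{Reconstruction from graphs of bounded treewidth}

Let $(k_\alpha)$ be a countable family of continuous symmetric kernels on $X$. For a finite multigraph $F$ whose edges $e$ carry labels $\alpha(e)$, put
\[
t(F,X)=\int_{X^{V(F)}}\prod_{e=uv\in E(F)}k_{\alpha(e)}(x_u,x_v)\,d\mu^{\otimes V(F)} .
\]
We consider two choices. The first is the single kernel $d_X$. The second, for a closed manifold with normalized volume $\mu$, is the family of heat kernels $k_\tau$ with respect to $\mu$, for rational $\tau>0$. In the second case a cycle gives the trace of the heat semigroup, so the cycles carry exactly the information in the Laplace spectrum.

\begin{theorem}\label{treewidth}
Suppose that either
\begin{enumerate}
\item $X$ is a Riemannian body, $Y$ is a compact metric measure space, and the kernel is the distance; or
\item $X$ and $Y$ are closed connected Riemannian manifolds of positive dimension, with normalized volumes, and the kernels are the heat kernels.
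\end{enumerate}
If $t(F,X)=t(F,Y)$ for all labeled multigraphs $F$ of treewidth at most $63$, then $X$ and $Y$ are isomorphic.
\end{theorem}

\begin{proof}
We build a strategy by the standard argument for graphs and graphons~\cite{dvorak,boker}. For $j\le64$, consider the labeled multigraphs $F$ with $j$ distinct ordered roots that have a tree decomposition into bags of size at most $64$, one of which contains all the roots. Integrating only over the other vertices defines a continuous function $t_F$ on $X^j\sqcup Y^j$. This countable collection of functions is stable under products, by gluing along the roots. It is also stable under permuting the roots, integrating out a root, and adding an isolated root when $j<64$.

Let $R_j$ be the set of lists $(x_i,y_i)_{i\le j}$ with $t_F(x_1,\dots,x_j)=t_F(y_1,\dots,y_j)$ for all such $F$. These sets are closed and stable under permutation and deletion, and $R_0$ is nonempty by hypothesis. On $R_2$ all the kernels agree, and therefore so do the distances. In case (b) this uses Varadhan's formula $d^2=-\lim_{\tau\to0}4\tau\log k_\tau$~\cite{varadhan}.

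Given a list in $R_j$ with $j<64$, consider the maps
\[
x\mapsto\big(t_F(x_1,\dots,x_j,x)\big)_F,\qquad y\mapsto\big(t_F(y_1,\dots,y_j,y)\big)_F
\]
into a countable product of compact intervals. The images of $\mu$ and $\nu$ have the same moments, so they are equal. Gluing $\mu$ and $\nu$ over this common image gives the coupling required by Definition~\ref{strategy}(\ref{coupling}). In particular every $R_j$ is nonempty. Now apply Theorem~\ref{main}.
\end{proof}

\subsection{The role of the hypotheses}

\begin{remark}
The ball in the definition of a Riemannian body cannot be omitted. For each $r$ there are non-isomorphic graphs, on some number $N$ of vertices, for which the degree-$r$ Sherali-Adams relaxation of graph isomorphism is feasible~\cite{cfi,am,owwz}. Put adjacent vertices at distance $1$ and other distinct vertices at distance $1+\eta$. For small $\eta>0$ these are subsets $X,Y$ of $\R^{N-1}$, and the feasible solution divided by $N^r$ is a pseudo-coupling of cost zero.

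Adding a small ball of small mass to each of $X$ and $Y$ gives Riemannian bodies for which $\Drp$ is arbitrarily small while $D_p$ stays bounded below. So the compactness assumption in the last part of Theorem~\ref{topology} cannot be dropped either, even for bodies of bounded diameter in one Euclidean space.
\end{remark}

\begin{remark}
The measures are also essential. Suppose that Definition~\ref{strategy}(\ref{coupling}) only asked that every point have a partner, which is the natural local form of a Gromov-Hausdorff correspondence. Then the distance-preserving lists would form a strategy of width $r$ between any two unit spheres of dimension at least $r$. No fixed width would separate the closed manifolds. In the proof of Theorem~\ref{linear}, the information that excludes such examples is the identity $\tr T=\tr T'$.
\end{remark}

\begin{remark}
We have not tried to find the least order for which Theorem~\ref{main} holds. In particular, we do not know whether two non-isometric closed connected Riemannian manifolds can be at distance zero for the semidefinite relaxation of order $2$.
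\end{remark}

\end{document}
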